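# Equalized Odds at All Thresholds Beyond Sampling Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Score transformations for fair rankings are derived for known distributions and run on estimated ones, so their guarantees stop at a sampling error of order $n^{-1/2}$. We show that this limit can be overcome for equalized odds at all thresholds, without smoothness assumptions on the scores. When labels arrive during deployment, giving up $\varepsilon$ of the optimal fair ROC curve reduces the disparity among the $T$ individuals actually served to order $1/(\varepsilon T)$. This order is optimal, and up to a logarithm it survives dependent candidates and small adversarial drift. When only a finite log is available, we construct scores that satisfy equalized odds exactly, on average over the log, and lose $O(\log n/\sqrt n)$ of the ROC curve. For independent candidates, this remains possible when the log contains only the clicks received by a single ranker, with unknown position bias.

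## 1 Introduction

The ROC curves of the protected groups determine what post-processing can achieve under equalized odds: the best attainable curve is the minimum of their concave hulls [10]. In a ranking system the threshold is not known in advance, so one wants a single score that is fair at every threshold. Nandy et al. [16] obtain equality of opportunity at all thresholds from a CDF transformation weighted by the inverse position bias. Later work [15] treats equalized odds through a linear program. Both guarantees require the true score distributions and the true position bias, and [16] notes that its treatment of fairness is mostly static.

With estimated distributions, the known guarantees for equalized odds allow a disparity of order $n^{-1/2}$, even at one threshold [11, 12, 18]. This error is repeated on every query, and it can have the same sign at every refit. There is also a second error. Even a perfectly fair fixed transformation shows a disparity of order $T^{-1/2}$ on the $T$ individuals it serves. We ask whether either error is necessary.

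Our main tool is described in Section 2. At a cost of $O(\delta)$ in the ROC curve, the false and true positive rates at every threshold of a score can all be moved by order $\delta$, independently of one another.

In Section 3 we drive these adjustments by feedback. The disparity, counted in individuals, then stays of order $1/\delta$ however long the system runs, and no online method does better in the worst case. Feedback on accumulated error is a classic idea. It appears in queueing control, with a similar trade-off [17], in exposure control [14], and in online quantile calibration [6, 8]. Here each threshold must meet two targets, and the label that decides which one an individual counts toward is hidden when the score is issued. Earlier online work on error-rate parity studies the combination of experts [3] or approximate parity in each round [2].

Section 4 removes the estimation error without feedback. The guarantee is of the kind used in conformal prediction: exact for every distribution and sample size, on average over the data. Rank arguments give such a guarantee for demographic parity [5], and hence for equality of opportunity with labeled data. They do not give equalized odds, since one transformation must then match two distributions. Bernoulli factories also enforce exact constraints from samples [7], but use an unbounded number of them. Our construction uses a fixed sample and extends to clicks. It requires neither position randomization nor several rankers [1].

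## 2 Steering all thresholds of a score at once

We work with the following notion [10, 15].

**Definition 1 (Equalized odds at all thresholds).** A possibly randomized score $\tilde s$ satisfies equalized odds at all thresholds if it is independent of the protected characteristic $C$ given the label $Y$.

**Notations.** The original score is $S$, with $C\in\{1,\dots,m\}$, $m\ge2$, and $Y\in\{0,1\}$. A *cell* is a pair $(c,y)$, and $P_{c,y}$ is the law of $S$ in that cell. For a signed measure $\mu$, write $\mu f=\int f\,d\mu$. Let $\|\mu\|$ be the supremum of $|\mu(H)|$ over open or closed upper half-lines $H$, including $\mathbb R$.

A *test* is a measurable function $f:\mathbb R\to[0,1]$. It is *monotone* if it is nondecreasing, in which case $|\mu f|\le\|\mu\|$. Its operating point in group $c$ is $P_cf=(P_{c,0}f,P_{c,1}f)$. On $\mathbb R^2$, $|\cdot|$ is the maximum norm.

We say that the point $(\tau-\varphi,\tau+\varphi)$ has *abscissa* $\tau$ and *height* $\varphi$. The distance between two curves is their largest difference in height. Curves at distance $\varepsilon$ enclose an area of at most $2\varepsilon$, so this distance controls every weighted AUC of [16] with bounded weight.

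Let $\varphi_c(\tau)$ be the largest height of $P_cf$ over monotone tests with abscissa $\tau$. This function is concave and lies between $0$ and $\min(\tau,1-\tau)$, so it is 1-Lipschitz. The *optimal fair curve* $\Gamma^*$ has height $\min_c\varphi_c$, and $\Gamma^*(\tau)$ denotes its point with abscissa $\tau$. No randomization among thresholds does better under equalized odds [10]. If $\mathbb P(Y=1\mid S,C)$ is nondecreasing in $S$, no post-processing does better, by the Neyman–Pearson lemma.

We write $\hat\Gamma^*$ for the same curve built from estimates $\hat P_{c,y}$. Since $|e_0+e_1|/2+|e_1-e_0|/2=|e|$, moving a point by $e$ changes its height above a 1-Lipschitz graph by at most $|e|$. Therefore

$$\operatorname{dist}(\hat\Gamma^*,\Gamma^*)\le\max_{c,y}\|\hat P_{c,y}-P_{c,y}\|.\tag{1}$$

A *chain* is a sequence of tests $0=F_0\le F_1\le\dots\le F_J=1$. It assigns to a score $s$ the random *level* $\ell=\min\{j\ge1:V\le F_j(s)\}$, where $V$ is an independent uniform variable. Level 1 is the best, and $F_j(s)$ is the probability of reaching the top $j$ levels.

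**Lemma 1 (Steering).** Let $\hat P_{c,y}$ be finitely supported probability measures and let $0<\delta\le1/2$. There are an integer $J\le1+1/(4\sqrt\delta)$, points $q_0=(0,0),q_1,\dots,q_J=(1,1)$ with increasing abscissas $x_j$, and affine maps $e\mapsto f_{c,j}[e]$ from $\mathbb R^2$ to step functions, for $0<j<J$, such that:

1. $\hat P_cf_{c,j}[e]=q_j+e$ for all $c$, $j$ and $e$.
2. Whenever $|e_j|\le4\delta$ for all $j$, the sequence $0,f_{c,1}[e_1],\dots,f_{c,J-1}[e_{J-1}],1$ is a chain of monotone tests.
3. The polygon through the $q_j$ is within $36\delta$ of $\hat\Gamma^*$. If $J\ge2$, then $q_{1,1}-q_{1,0}\ge24\delta$.

In particular $J\le1/\delta$. The point of part 2 is that the $e_j$ need not be related to each other. Arbitrary corrections of size $\delta$ could make neighboring tests cross, and adding enough uniform noise to prevent this costs order $J\delta$. The lemma pays for only one correction.

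## 3 Equalized odds on the served population through feedback

### 3.1 A simple online algorithm

Queries arrive one at a time, each with at most $K$ candidates $(C,S,Y)$. The labels are revealed after the query is scored and are not affected by its new scores. Candidates may be dependent, and each query may depend on the entire past.

**Assumption 1 (Bounded drift).** Let $\nu_{t,c,y}(A)$ be the expected number, given the past, of candidates of query $t$ in cell $(c,y)$ with $S\in A$. For all $t,c,y$,
$$\|\nu_{t,c,y}-\nu_{t,c,y}(\mathbb R)\hat P_{c,y}\|\le\delta\,\nu_{t,c,y}(\mathbb R).$$

Group proportions and base rates are unrestricted. For i.i.d. data, the assumption holds with probability $1-\alpha$ when $\hat P$ comes from $O(\delta^{-2}\log(m/\alpha))$ earlier observations per cell.

> **Algorithm 1** Online equalized odds at all thresholds
>
> **Require:** $\hat P_{c,y}$ and $\delta$.
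>
> 1. Compute $q_j$ and $f_{c,j}$ from Lemma 1, and set all counters $D_{c,j,y}$ to $0$.
> 2. For each query:
>    - Set $e_{c,j}=-4\delta\,(\operatorname{sign}D_{c,j,0},\ \operatorname{sign}D_{c,j,1})$ for all $c$ and $0<j<J$.
>    - For each candidate, draw $\ell$ from the chain $(f_{C,j}[e_{C,j}])_j$ and output $\tilde s=1-x_\ell$.
>    - When the labels arrive, add $1_{\{\ell\le j\}}-q_{j,Y}$ to $D_{C,j,Y}$, for each candidate and each $j$.

The counter $D_{c,j,y}$ is the number of individuals of the cell who reached the top $j$ levels, minus the number prescribed by the common rate $q_{j,y}$.

**Theorem 1.** Under Assumption 1, Algorithm 1 has the following properties.

1. With probability at least $1-\alpha$, simultaneously for all $T\ge1$ and all $c,j,y$, the counters after $T$ queries satisfy
$$|D_{c,j,y}|\le K+\frac{K}{3\delta}\log\frac{8mT^2}{\alpha\delta}.$$
2. Suppose that $K=1$ and the individuals are i.i.d. Then for every $T$, every cell and every $x>0$, conditionally on all groups and labels,
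$$\mathbb P\Big(\max_j|D_{c,j,y}|>1+x\Big)\le4e^{-3\delta x}.$$

The algorithm does not achieve this through large swings. On every query its tests are monotone, and their operating points are within $5\delta$ of the $q_j$. By (1), the polygon through the $q_j$ is within $37\delta$ of the optimal fair curve.

Let $\Delta_T$ be the largest Kolmogorov–Smirnov distance between the empirical distributions of $\tilde s$ in two nonempty cells with the same label. This is the disparity that an audit of the first $T$ queries would report.

**Corollary 1.** In the setting of part 2, with cell probabilities $\pi_{c,y}>0$,
$$\mathbb E\Delta_T\le\frac4{\delta T}\sum_{c,y}\frac1{\pi_{c,y}}.$$

Thus, for $0\le\gamma<1/2$, an ROC loss of order $T^{-\gamma}$ is compatible with a disparity of order $T^{\gamma-1}$.

### 3.2 The trade-off is optimal

**Theorem 2.** Let $m=2$ and $K=1$. Let the individuals be i.i.d., with four equally likely cells and $S=Y\cdot\mathrm{Bernoulli}(1/2)$, so that $\Gamma^*$ passes through $(0,1/2)$. Consider any online post-processor, which may know this distribution. Let $0<\varepsilon\le1/20$, and suppose that at some fixed threshold its true and false positive rates at time $t$ satisfy
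$$\liminf_{T\to\infty}\frac1T\sum_{t\le T}(\mathrm{TPR}_{t,c}-\mathrm{FPR}_{t,c})\ge\frac12-2\varepsilon,\qquad c=1,2.$$
Then
$$\limsup_{T\to\infty}\,T\,\mathbb E\Delta_T\ge\frac1{200\varepsilon}.$$

Together with Corollary 1, this determines the worst-case disparity at ROC loss $\varepsilon$ as $\Theta(1/(\varepsilon T))$, with no logarithmic gap.

## 4 Exact equalized odds in rankings from a finite log

We now fit a transformation once. To put different fits on a common scale, level $j$ is reported as a score $\tilde s$ drawn uniformly from $[1-x_j,1-x_{j-1}]$.

A fit is *$\varepsilon$-optimal* if, given the data, the operating point of $\{\tilde s>1-\tau\}$ is within $\varepsilon$ of $\Gamma^*(\tau)$ for every group and every $\tau\in[0,1]$. Such a fit has disparity at most $2\varepsilon$ given the data.

### 4.1 Learning from labeled scores

**Theorem 3.** There is a post-processor, fitted on $n$ independent scores from each cell, with the following properties for every $n$ and all distributions $P_{c,y}$.

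1. Its score satisfies Definition 1 exactly, with probabilities taken over the data, the randomization and the new individual.
2. With probability at least $1-1/n$, the fit is $\varepsilon$-optimal with $\varepsilon=O(\log(mn)/\sqrt n)$. The implied constant is absolute.

Plug-in methods do not have the first property. Suppose that $S$ is continuous and uninformative in group 1, while $S=Y$ in group 2. The rule that maximizes $\mathrm{TPR}-\mathrm{FPR}$ under empirical equalized odds gives group 2 a value equal to the one-sided two-sample Kolmogorov–Smirnov statistic of group 1. Group 1 gets zero. This difference of order $n^{-1/2}$ never averages out.

The rate is optimal up to the logarithm. If $S=Y$ in group 2 and $S=Y\cdot\mathrm{Bernoulli}(p)$ in group 1, the largest height of $\Gamma^*$ is $p/2$. The operating points of group 2 can be read from the fit, so an $\varepsilon$-optimal fit estimates $p$ within $2\varepsilon$.

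### 4.2 Learning from clicks with unknown position bias

We use the click model of [16], in which $Y$ is the response that an item would receive at position 1. We also assume that the candidates are independent.

**Assumption 2.** Queries are independent, and each has $K\ge2$ i.i.d. candidates $(C,S,Y)$, with all $\pi_{c,y}>0$. They are displayed in decreasing order of $S$, with ties broken by logged independent uniform variables. Given the candidates, position $p$ is clicked with probability $w_pY_{(p)}$, where $Y_{(p)}$ is the label at that position. Here $w_1=1$ and the other $w_p\in(0,1]$ are unknown. The log contains groups, scores and clicks, but not labels.

**Comparing adjacent positions.** The estimator of [16] compares adjacent positions through a ratio of score densities. We keep the comparison and replace the densities by a *phantom*, a candidate chosen uniformly from another query. If $I_p$ is the click at position $p$, define for $p<K$

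$$a_p=\frac pK\,\mathbb E\big[I_{p+1}1_{\{\text{item }p+1\text{ outranks the phantom}\}}\big],\qquad b_p=\frac{K-p}K\,\mathbb E\big[I_p1_{\{\text{the phantom outranks item }p\}}\big].$$

We show in Appendix A.4 that these numbers are positive and that $a_p/b_p=w_{p+1}/w_p$. Let $\kappa$ be the smallest of the $a_p$, $b_p$ and $\pi_{c,y}$. It need not be known.

**Theorem 4.** Under Assumption 2, one can compute $K$ independent fits from a log of $n$ queries with the following properties. Index the candidates of a new query in random order, and score candidate $i$ with fit $i$.

1. For every $n$, every candidate distribution and every position bias,
$$(\tilde s_1,\dots,\tilde s_K)\ \text{ is independent of }\ (C_1,\dots,C_K)\ \text{ given }\ (Y_1,\dots,Y_K),$$
where probabilities include the log.
2. With probability at least $1-1/n$, every fit is $\varepsilon$-optimal, with
$$\varepsilon=O\!\left(\frac{K^2\sqrt m\,\log(mKn)}{\kappa^3\sqrt n}\right).$$
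The implied constant is absolute.

**Corollary 2.** Rank the new query by $\tilde s$. Given its label, the score and position of a candidate are jointly independent of its group. If clicks follow the position model of Assumption 2, clicked items have the same score distribution in every group, and $\mathbb P(\text{click}\mid C=c)/\mathbb P(Y=1\mid C=c)$ does not depend on $c$.

Thus the fairness conclusions of Theorem 1 and Corollary 1 of [16] can be attained exactly, on average over a finite log, with neither the weights nor the CDFs known. The equality of position distributions holds for both labels.

## 5 Conclusion

We have shown that sampling error does not limit equalized odds at all thresholds: 1) with feedback, the realized disparity is of order $1/(\varepsilon T)$ at ROC loss $\varepsilon$; 2) this trade-off is optimal; and 3) without feedback, exact fairness on average can be learned from labels or biased clicks at nearly the parametric rate.

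## Broader impact

These methods address disparities that are small on one query and large when summed over a population. Their limits matter in practice. Section 3 needs labels, and its estimates must be refreshed when the drift exceeds $\delta$. In Section 4, a single realized fit is only approximately fair, and the click result relies on independent candidates. Our constants are large, and we report no experiments. Finally, equalized odds lowers each group's ROC curve to that of the worst-served group, so it does not replace improving the model for that group.

## A Appendix

We use the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality [13]: the empirical law $P_k$ of $k$ i.i.d. real observations from any law $P$ satisfies $\mathbb P(\|P_k-P\|>x)\le2e^{-2kx^2}$.

### A.1 Proof of Lemma 1

Let $\varphi$ be the height of $\hat\Gamma^*$. It is concave and piecewise linear, with slopes in $[-1,1]$. The lemma rests on two claims, whose proofs follow the construction.

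**Claim 1.** For each $c$ there are monotone step tests $g_{c,\tau}$, nondecreasing in $\tau$, with $g_{c,0}=0$, $g_{c,1}=1$ and $\hat P_cg_{c,\tau}=\hat\Gamma^*(\tau)$.

**Claim 2.** There are knots $0=x_0<\dots<x_J=1$, with $J\le1+1/(4\sqrt\delta)$, such that the linear interpolant of $\varphi$ is within $32\delta$ of $\varphi$. Moreover, at each interior knot, $\varphi$ is at least $16\delta$ above the chord joining the neighboring knots.

Put $v_j=\hat\Gamma^*(x_j)$. For $0<j<J$, let
$$v_j^\pm=\frac{v_j+v_{j\pm1}}2,\qquad g_{c,j}^\pm=\frac{g_{c,x_j}+g_{c,x_{j\pm1}}}2,\qquad q_j=v_j+(4\delta,-4\delta).$$
Express $q_j+e$ in barycentric coordinates in the triangle $(v_j^-,v_j,v_j^+)$. Define $f_{c,j}[e]$ as the same combination of $(g_{c,j}^-,g_{c,x_j},g_{c,j}^+)$. This gives part 1.

In abscissa–height coordinates, the sides of this triangle have slopes in $[-1,1]$, and $v_j$ is at least $8\delta$ above the base. So $q_j$ is $4\delta$ below the lines of both upper sides and at least $4\delta$ above the base. By the observation preceding (1), the triangle contains $q_j+e$ whenever $|e|\le4\delta$. The combination is then convex, so $f_{c,j}[e]$ is a monotone test and
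$$g_{c,j}^-\le f_{c,j}[e]\le g_{c,j}^+=g_{c,j+1}^-.$$
This gives part 2.

Replacing $v_j$ by $q_j$ lowers the interpolant by at most $4\delta$. If $J\ge2$, the height of $q_1$ is at least $12\delta$. This gives part 3.

**Proof of Claim 1.** The vertices of the ROC hull of $\hat P_c$ are operating points of nested half-lines, from $\emptyset$ to $\mathbb R$. Interpolating their indicators gives an increasing family of monotone tests with height $\hat\varphi_c$.

We cut this curve down as in the Chacon–Walsh construction [4]. Extend a linear piece of $\varphi$ to $[0,1]$. This line is nonnegative at both endpoints, so the current concave height exceeds it on an open interval, possibly empty. On that interval, replace the tests by the linear interpolation of the two endpoint tests. The family stays increasing and monotone, and its height becomes the minimum of the old height and the line. After all pieces have been used, the height is $\min(\hat\varphi_c,\varphi)=\varphi$.

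**Proof of Claim 2.** Consider the pairs $(x,\sigma)$ in which $\sigma$ is the slope of a supporting line at $x$. They contain a continuous staircase path from $(0,\varphi'(0+))$ to $(1,\varphi'(1-))$. For a pair $(x,\sigma)$ and a later pair $(x',\sigma')$, define
$$A=\varphi(x)+\sigma(x'-x)-\varphi(x'),\qquad B=\varphi(x')+\sigma'(x-x')-\varphi(x).$$
Both are nonnegative and continuous along the path, and $A+B=(\sigma-\sigma')(x'-x)$. Since $\varphi$ lies below both supporting lines, it exceeds its chord on $[x,x']$ by at most $\min(A,B)$.

Start at the first pair. Advance until $\min(A,B)=16\delta$, which we call a full step, or until $x'=1$. Place a knot and repeat from the pair reached. Only the last step can fail to be full, and the interpolation error is at most $16\delta$. For $N$ full steps, Cauchy–Schwarz gives
$$N\sqrt{32\delta}\le\sum\sqrt{(\sigma-\sigma')(x'-x)}\le\sqrt2,$$
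so $N\le1/(4\sqrt\delta)$.

At a knot between two full steps, the supporting line is at least $16\delta$ above $\varphi$ at both neighbors. That knot is therefore at least $16\delta$ above their chord. Only the last interior knot can fail this condition. If it does, delete it, which lowers the interpolant by less than $16\delta$. The preceding interior knot keeps the property, because the gap between its supporting line and $\varphi$ is nondecreasing to its right. $\square$

### A.2 Proofs of Section 3

**Proof of Theorem 1.** There is nothing to prove if $J=1$. Otherwise $\delta\le1/24$, by part 3 of Lemma 1.

*Part 1.* Fix $c,j,y$. Let $D_t$ be the counter after query $t$, let $X_t=D_t-D_{t-1}$, and let $\bar\nu=\nu_{t,c,y}(\mathbb R)$. The number of candidates in the cell bounds $|X_t|$ and is at most $K$. When $D_{t-1}>0$, Lemma 1 and Assumption 1 therefore give
$$\mathbb E[X_t\mid\text{past}]\le-3\delta\bar\nu,\qquad\mathbb E[X_t^2\mid\text{past}]\le K\bar\nu.$$
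Take $\theta=3\delta/K$. Since $e^z\le1+z+z^2$ for $|z|\le1$, we obtain $\mathbb E[e^{\theta X_t}\mid\text{past}]\le1$.

A positive excursion starting at time $s$ has $D_s\le K$, and $e^{\theta D_t}$ is a supermartingale until it ends. By the maximal inequality, the excursion exceeds
$$K+\theta^{-1}\log\frac{8ms^2}{\alpha\delta}$$
with probability at most $\alpha\delta/(8ms^2)$. Negative excursions are symmetric. Summing over $s$, the two signs, the $2m$ cells and at most $1/\delta$ values of $j$ gives at most $\alpha$. The displayed bound increases with $s$, which proves part 1.

*Part 2.* Condition on all groups and labels, and fix a cell with $N$ individuals up to time $T$. Let $p_i(j)$ be the probability, given the past, that its $i$-th individual has level $\ell_i\le j$. Draw $W_i$ uniformly from $(p_i(\ell_i-1),p_i(\ell_i)]$. Then the $W_i$ are i.i.d. uniform, and $\ell_i\le j$ exactly when $W_i\le p_i(j)$. Put
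$$G_k=\sup_{0\le u\le1}\Big|\sum_{i=N-k+1}^N\big(1_{\{W_i\le u\}}-u\big)\Big|,\qquad0\le k\le N.$$

Suppose that counter $j$ ends positive. Let $k$ be the number of updates after the last one made from a nonpositive value. In those $k$ updates, $p_i(j)\le q_{j,y}-3\delta$. Hence
$$D_{c,j,y}\le1+\sum_{i=N-k+1}^N\big(1_{\{W_i\le q_{j,y}-3\delta\}}-q_{j,y}\big)\le1+G_k-3\delta k.$$
The negative case is symmetric, so $\max_j|D_{c,j,y}|\le1+\max_k(G_k-3\delta k)$.

The sequence $G_k$ is the norm of a sum of independent centered terms, so it is a submartingale. DKW gives $\mathbb E e^{G_n^2/n}\le1+\int_0^\infty2e^{-z}dz=3$. Doob's inequality then gives
$$\mathbb P\Big(\max_{k\le n}G_k>u\Big)\le3e^{-u^2/n}.$$
If $(i-1)x<3\delta k\le ix$ and $G_k>x+3\delta k$, then $G_k>ix$. Summing over $i\ge1$ bounds the required probability by $3\sum_{i\ge1}e^{-3\delta xi}$. This is at most $4e^{-3\delta x}$ whenever the latter is at most 1. $\square$

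**Proof of Corollary 1.** Integrating part 2 bounds the conditional mean of $\max_j|D_{c,j,y}|$ by $1+(1+\log4)/(3\delta)\le2/\delta$. If $N_{c,y}$ is the size of a cell, then $\Delta_T$ is at most the sum of $\max_j|D_{c,j,y}|/N_{c,y}$ over the nonempty cells. Finally,
$$\mathbb E\big[1_{\{N_{c,y}>0\}}/N_{c,y}\big]\le\mathbb E\big[2/(N_{c,y}+1)\big]\le2/(T\pi_{c,y}).\qquad\square$$

**Proof of Theorem 2.** Let $A_t$ indicate that the new score exceeds the threshold. Call a positive individual with $A_t\ne S_t$ an *override*. Since $A_t$ is independent of $Y_t$ given $(C_t,S_t)$,
$$\mathbb P(A_t\ne S_t\mid C_t=c,Y_t=1)=\tfrac12-\mathrm{TPR}_{t,c}+\mathrm{FPR}_{t,c}.$$
So each group has at most $\varepsilon T/2+o(T)$ overrides in expectation up to time $T$.

Let $N_c(T)$ be the number of positives in group $c$, and let $\rho_c(T)$ be their average of $A_t-1/2$, taken to be zero if there are none. Since $N_c(T)/T\to1/4$ and their average of $S_t$ tends to $1/2$, we have $\mathbb E|\rho_c(T)|\le2\varepsilon+o(1)$.

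Fix $n=\lfloor1/(20\varepsilon)\rfloor^2$. By averaging, there is a sequence $T\to\infty$ along which the window $(T,T+n]$ contains at most $n\varepsilon+o(1)$ overrides in expectation. Let $n_c$ be the number of positives of group $c$ in this window, and let $X_c$ be their sum of $A_t-1/2$. Then
$$\rho_c(T+n)-\rho_c(T)=\frac{X_c-\rho_c(T)n_c}{N_c(T+n)}.$$
Once both cells are nonempty, $\Delta_T\ge|\rho_1(T)-\rho_2(T)|$. Therefore
$$T(\Delta_T+\Delta_{T+n})\ge4|X_1-X_2|-4\sum_c|\rho_c(T)|n_c-o_P(1).\tag{2}$$

With $S_t$ in place of $A_t$, the difference $X_1-X_2$ becomes a sum $W$ of $n$ independent variables. Each equals $\pm1/2$ with probability $1/4$ each, and $0$ otherwise. Here $\mathbb EW^2=n/8$ and $\mathbb EW^4\le3(n/8)^2$, so Hölder's inequality gives $\mathbb E|W|\ge\sqrt{n/24}\ge\sqrt n/5$. Thus
$$\mathbb E|X_1-X_2|\ge\sqrt n/5-n\varepsilon-o(1).$$
Also, $n_c$ has mean $n/4$ and is independent of $\rho_c(T)$.

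The left side of (2) is nonnegative and the two main terms on the right are bounded, so we may take expectations:
$$T\,\mathbb E(\Delta_T+\Delta_{T+n})\ge4\Big(\frac{\sqrt n}5-2n\varepsilon\Big)-o(1)\ge\frac1{100\varepsilon}-o(1).$$
The last step uses $1/(40\varepsilon)\le\sqrt n\le1/(20\varepsilon)$. The theorem follows. $\square$

### A.3 Two lemmas on multi-affine transformations

A function of several measures or real numbers is *multi-affine* if it is affine in each argument when the others are fixed. Ours depend on each measure through finitely many half-line masses.

We first construct a multi-affine formula that is exactly fair, but defines probabilities only near $\hat P$. We then turn it into a valid procedure for all data. The coupling of two iterations in the first proof is a device from unbiased simulation [9].

**Lemma 2.** In the setting of Lemma 1, let $J\ge2$ and $2^L\ge2m/\delta^2$. There are step functions $\Psi_{c,j}$, with $\Psi_{c,0}=0$ and $\Psi_{c,J}=1$, that are multi-affine in signed measures $Z_{c,y,l}$, $0\le l\le2L$, and satisfy the following.

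(a) Suppose that $Z_{c,y,l}=t_{c,y}P_{c,y}$ for all $c,y,l$, where $t_{c,y}>0$ and the $P_{c,y}$ are arbitrary probability measures. Then $P_c\Psi_{c,j}$ does not depend on $c$.

(b) Suppose that $\|Z_{c,y,l}-\hat P_{c,y}\|\le\delta$ for all $c,y,l$. Then each $(\Psi_{c,j})_j$ is a chain, and for any probability measures $P_{c,y}$,
$$|P_c\Psi_{c,j}-q_j|\le5\delta+\max_y\|P_{c,y}-\hat P_{c,y}\|.$$

**Proof.** Fix $c$ and $0<j<J$. For $0\le l\le L$, define an affine map $R_l$ of $\mathbb R^2$ by
$$R_l(e)_y=e_y-Z_{c,y,l}\big(f_{c,j}[e]-q_{j,y}\big)=(\hat P_{c,y}-Z_{c,y,l})\big(f_{c,j}[e]-q_{j,y}\big).\tag{3}$$
Set
$$e^\circ=R_L\circ\dots\circ R_1(0),\qquad A_{c,j}=f_{c,j}[e^\circ],\qquad d_{c,j}=e^\circ-R_L\circ\dots\circ R_0(0).$$

Next, let $g=f_{c,1}[0]$ and $\Lambda=q_{1,1}-q_{1,0}+5\delta$, so that $\Lambda\ge29\delta$. For $L<l\le2L$, abbreviate $Z_y=Z_{c,y,l}$ and put
$$u_l=1-\frac{Z_0(\mathbb R)\,Z_1g-Z_1(\mathbb R)\,Z_0g}{\Lambda},$$
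$$h_{0,l}(s)=Z_1g-Z_1(\mathbb R)\,g(s),\qquad h_{1,l}(s)=Z_0(\mathbb R)\,g(s)-Z_0g.$$
Define
$$\theta_c=1-\prod_{L<l\le2L}u_l,\qquad\bar h_{c,y}=\frac1\Lambda\sum_{L<l\le2L}h_{y,l}\prod_{L<l'<l}u_{l'},$$
and finally
$$\Psi_{c,j}=\frac jJ+(1-\delta)\Big(\prod_{c'\ne c}\theta_{c'}\Big)\Big[\theta_c\Big(A_{c,j}-\frac jJ\Big)-\sum_yd_{c,j,y}\,\bar h_{c,y}\Big].\tag{4}$$
The factors of each product, and the maps in each composition, use disjoint arguments. So (4) is multi-affine. Write $\beta=(1-\delta)\prod_c\theta_c$.

*Proof of (a).* Put $\mu_y=t_{c,y}P_{c,y}$. All the $R_l$ equal one map $R$, so $d_{c,j}=e^\circ-R(e^\circ)$. That is,
$$d_{c,j,y}=\mu_y(A_{c,j}-q_{j,y}).$$
All the $u_l$ equal one number $u$, and direct substitution gives $\mu_{y'}h_{y,l}=\Lambda(1-u)1_{\{y=y'\}}$. Summing the geometric series gives $\mu_{y'}\bar h_{c,y}=\theta_c1_{\{y=y'\}}$. The bracket in (4) therefore has $\mu_y$-integral $\theta_ct_{c,y}(q_{j,y}-j/J)$. Hence
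$$P_{c,y}\Psi_{c,j}=j/J+\beta\,(q_{j,y}-j/J),$$
which does not depend on $c$.

*Proof of (b).* By the second expression in (3), $R_l$ maps $\{|e|\le4\delta\}$ into $\{|e|\le2\delta\}$. Being affine, it is $\tfrac12$-Lipschitz. Thus $|e^\circ|\le2\delta$ and $|d_{c,j}|\le2\delta\,2^{-L}$. By Lemma 1, the $A_{c,j}$, completed by $A_{c,0}=0$ and $A_{c,J}=1$, form a chain of monotone tests with $|\hat P_cA_{c,j}-q_j|\le2\delta$.

The numerator in $u_l$ is within $2(2\delta+\delta^2)\le5\delta$ of $q_{1,1}-q_{1,0}$. Hence $0\le u_l\le1/2$ and $1-2^{-L}\le\theta_c\le1$, so $1-2\delta\le\beta\le1-\delta$. Also $|h_{y,l}|\le1+2\delta\le2$, which gives $|\bar h_{c,y}|\le4/(29\delta)$. Consequently, pointwise,
$$\big|\Psi_{c,j}-(1-\beta)\,j/J-\beta A_{c,j}\big|\le2^{-L}\le\frac\delta{2J}.$$
The increments of $(1-\beta)j/J+\beta A_{c,j}$ are at least $\delta/J$, so those of $\Psi_{c,j}$ are nonnegative. Moreover $|\Psi_{c,j}-A_{c,j}|\le3\delta$. Since $A_{c,j}$ is monotone, the stated bound follows. $\square$

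**Lemma 3.** Let $J\ge2$, and let $\Psi_{c,j}$ be multi-affine in $z_1,\dots,z_B$, with $\Psi_{c,0}=0$ and $\Psi_{c,J}=1$. Each argument is a real number or a tuple of signed measures, with the maximum norm. Suppose that each $(\Psi_{c,j})_j$ is a chain whenever $\|z_b-\hat z_b\|\le\eta$ for all $b$, where the $\hat z_b$ are fixed and $\eta\le1$.

Suppose that we have $B$ independent blocks, block $b$ consisting of $k$ i.i.d. observations with norm at most 1 and arbitrary mean $\mu_b$. If $k\eta^2\ge128\log(2J)$, one can compute chains $(F_{c,j})_j$ such that:

1. $\mathbb EF_{c,j}=j/J+\gamma\,(\Psi_{c,j}(\mu_1,\dots,\mu_B)-j/J)$, for a number $\gamma$ that does not depend on $c$, $j$ or the score.
2. If every block average is within $\eta/4$ of its $\hat z_b$, then $F$ is $\Psi$ evaluated at the block averages.

**Proof.** Consider a block $\xi_1,\dots,\xi_k$, with average $\bar\xi$, center $\hat z$ and mean $\mu$. Define
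$$r_i=\|\bar\xi-\xi_i/k-\hat z\|,\qquad\psi_i=\exp\Big(-\frac{k\eta}{16}\big(r_i-\eta/2\big)_+\Big),$$
$$\rho=\frac1k\sum_i\psi_i,\qquad Z=\frac{\sum_i\psi_i\xi_i}{\sum_i\psi_i}.$$
Do this in every block, and output
$$F_{c,j}=j/J+\Big(\prod_b\rho_b\Big)\big(\Psi_{c,j}(Z_1,\dots,Z_B)-j/J\big).$$

The weight $\psi_i$ does not involve $\xi_i$, so $\mathbb E[\rho Z]=\mathbb E[\rho]\,\mu$. Independence and multi-affinity give part 1, with $\gamma=\prod_b\mathbb E\rho_b$. Since $1/k\le\eta/8$, the condition in part 2 makes every $\psi_i$ equal to 1, which gives part 2.

It remains to show that $F$ is always a chain. Put $t_b=\max(1,\|Z_b-\hat z_b\|/\eta)$. If all $t_b=1$, then $F$ is a convex combination of two chains.

Now consider a block with $t>1$. Its $r_i$ differ by at most $2/k$, so its weights differ by a factor of at most $e^{\eta/8}$. Hence $\|Z-\bar\xi\|\le e^{\eta/8}-1\le\eta/4$, and
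$$r_i-\eta/2\ge t\eta-\eta/4-\eta/8-\eta/2\ge t\eta/8.$$
Let $a=k\eta^2/128$, so that $a\ge\log(2J)>1$. It follows that $\rho t\le te^{-at}\le e^{-a}\le1/J$. Blocks with $t=1$ have $\rho t\le1$. Thus $\prod_b\rho_bt_b\le1/J$.

At each score, $\Psi_{c,j}-\Psi_{c,j-1}-1/J$ has absolute value at most 1 on the product of the balls. For an affine function $G$ and $t\ge1$,
$$|G(\hat z+tv)|\le t\max\big(|G(\hat z+v)|,|G(\hat z-v)|\big).$$
Applying this in each argument bounds that absolute value at $(Z_1,\dots,Z_B)$ by $\prod_bt_b$. Therefore
$$F_{c,j}-F_{c,j-1}\ge1/J-\prod_b\rho_bt_b\ge0.\qquad\square$$

### A.4 Proofs of Section 4

We use one consequence of the preceding lemmas. Suppose that a fit equals $\Psi$ at arguments satisfying Lemma 2(b). Its operating points interpolate the points $P_c\Psi_{c,j}$ linearly between the values $\tau=x_j$. By Lemma 1 and (1), it is $\varepsilon$-optimal with
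$$\varepsilon=41\delta+2\max_{c,y}\|P_{c,y}-\hat P_{c,y}\|.\tag{5}$$
If $J=1$, we output an independent uniform score, which is exactly fair and also satisfies (5).

**Proof of Theorem 3.** Take
$$L=\lceil\log_2(2mn)\rceil,\qquad k=\Big\lfloor\frac n{2L+2}\Big\rfloor,\qquad\delta=\eta=\sqrt{128\log(2mn)/k}.$$
If $k=0$ or $\delta>1/2$, output a uniform score. The accuracy claim is then vacuous for a large enough absolute constant.

Otherwise, split each cell into $2L+2$ blocks of size $k$. One pilot block per cell gives the empirical measure $\hat P_{c,y}$. Since $\delta^2\ge1/n$ and $J\le n$, the numerical conditions of Lemmas 2 and 3 hold. Condition on the pilot. Apply Lemma 3 to the formula of Lemma 2, with centers $\hat P_{c,y}$, viewing each remaining score as a point mass.

By Lemma 3(1) and Lemma 2(a), $P_{c,y}\mathbb EF_{c,j}$ does not depend on $c$. So the score is exactly fair given the pilot, and hence unconditionally.

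By DKW, all of the at most $2mn$ blocks are within $\delta/8$ of their means, except with probability at most $2mn\cdot2(2mn)^{-4}\le1/n$. On that event, Lemma 3(2) and (5) give $\varepsilon\le43\delta=O(\log(mn)/\sqrt n)$. $\square$

**Proof of Theorem 4.** We proceed in three steps.

*Step 1: canceling the position bias.* Let $U$ be the probability that an independent candidate outranks a given one, as a function of the latter's score and tie-breaker. Then $0<U<1$ almost surely. The candidate takes position $p$ with conditional probability $\binom{K-1}{p-1}U^{p-1}(1-U)^{K-p}$.

The phantom contributes a factor $1-U$ to $a_p$ and a factor $U$ to $b_p$. Since $(K-p)\binom{K-1}{p-1}=p\binom{K-1}p$,
$$\frac{a_p}{w_{p+1}}=\frac{b_p}{w_p}=p\binom{K-1}p\,\mathbb E\big[YU^p(1-U)^{K-p}\big]>0.$$
Hence the products
$$\lambda_p=\prod_{i<p}b_i\prod_{p\le i<K}a_i$$
satisfy $\lambda_pw_p=\lambda_1>0$ for all $p$.

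From one query, form the measures $\omega_{c,p}=I_p1_{\{C_{(p)}=c,\ S_{(p)}\in\cdot\}}$ for $1\le p\le K$. Also form $\omega_{c,0}=1_{\{C=c,\ S\in\cdot\}}$ for a uniformly chosen candidate. Treat the whole tuple $\omega$ as one argument, and define
$$H_{c,1}=\frac1K\sum_{p=1}^K\lambda_p\,\omega_{c,p},\qquad H_{c,0}=\lambda_1\omega_{c,0}-H_{c,1}.$$
These are multi-affine functions of the $2K-1$ arguments $z=(a_1,\dots,a_{K-1},b_1,\dots,b_{K-1},\omega)$.

Let $\mu$ consist of the true $a_p$, the true $b_p$ and $\mathbb E\omega$. Each of its entries has an unbiased estimator of norm at most 1 that uses at most two queries. The identity $\lambda_pw_p=\lambda_1$ gives
$$H_{c,y}(\mu)=\lambda_1(\mu)\,\pi_{c,y}P_{c,y}.\tag{6}$$

*Step 2: construction and exactness.* Take
$$L=\lceil\log_2(2mn)\rceil,\qquad B=K(2K-1)\big(1+2m(2L+1)\big),$$
$$k=\lfloor n/(2B)\rfloor,\qquad\eta=\sqrt{128\log(2mKn)/k}.$$
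If $k=0$, output uniform scores. Otherwise, use disjoint queries to form $B$ blocks of $k$ observations. Each fit receives $1+2m(2L+1)$ sets of blocks, with one block per argument of $z$ in each set.

For one fit, let $\hat z$ be the averages of a pilot set, and let $\hat t_{c,y}$ be the total mass of $H_{c,y}(\hat z)$. If some $\hat t_{c,y}\le0$, output a uniform score. Otherwise, define the CDF of $\hat P_{c,y}$ as the running maximum, capped at 1, of the cumulative function of $H_{c,y}(\hat z)/\hat t_{c,y}$. This gives a finitely supported probability measure, and the operation does not increase the distance to any CDF.

Let $\delta$ be the smallest number at least $\eta$ such that
$$\|H_{c,y}(z)/\hat t_{c,y}-\hat P_{c,y}\|\le\delta$$
for all cells and all $z$ within $\eta$ of $\hat z$. Output a uniform score if $\delta>1/2$, or if Lemma 1 gives $J=1$.

In Lemma 2, replace each $Z_{c,y,l}$ by $H_{c,y}(z)/\hat t_{c,y}$, using a separate copy of $z$ for each $(c,y,l)$. The result is multi-affine, and it is a chain on the $\eta$-balls around $\hat z$. The numerical conditions hold because $\delta^2\ge\eta^2\ge1/n$. Apply Lemma 3 to the remaining sets of blocks.

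By (6), Lemma 2(a) applies at the true means. Thus each fit is exactly fair given its pilot, whatever that pilot is. The fits use disjoint data, so the triples $(C_i,Y_i,\tilde s_i)$ of the new query are independent. Each satisfies Definition 1, which proves part 1.

*Step 3: accuracy.* Apply Hoeffding's inequality to the scalar blocks. Apply DKW to each component of $\omega$, placing any missing mass at $-\infty$. All block averages are then within $\eta/8$ of their means, except with probability at most
$$n\cdot m(K+1)\cdot2(2mKn)^{-4}\le1/n.$$
Work on the event that they are. We have $\eta=O(K\sqrt m\log(mKn)/\sqrt n)$. We may assume that $k\ge1$ and that $K\eta/\kappa^3$ is below a small absolute constant, since the claim is otherwise vacuous.

Every $z$ within $\eta$ of $\hat z$ is within $2\eta$ of $\mu$, so $\lambda_p(z)/\lambda_p(\mu)=1+O(K\eta/\kappa)$. Also $\lambda_p(\mu)/\lambda_1(\mu)=1/w_p\le1/\kappa$, because $w_p\ge a_{p-1}$ for $p\ge2$. Thus
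$$\|H_{c,y}(z)/\lambda_1(\mu)-\pi_{c,y}P_{c,y}\|=O(K\eta/\kappa^2).$$
Taking total masses at $z=\hat z$ gives $\hat t_{c,y}/\lambda_1(\mu)=\pi_{c,y}+O(K\eta/\kappa^2)>0$. Therefore
$$\|H_{c,y}(z)/\hat t_{c,y}-P_{c,y}\|=O(K\eta/\kappa^3).$$
The same bound follows for $\|\hat P_{c,y}-P_{c,y}\|$ and for $\delta$. In particular $\delta\le1/2$. Lemma 3(2) and (5) now give part 2. $\square$

**Proof of Corollary 2.** Given $(C_i,Y_i)=(c,y)$, the law of $\tilde s_i$ does not depend on $c$, and the other scores are independent of $(C_i,Y_i,\tilde s_i)$. So the joint law of $\tilde s_i$ and its position $\tilde\gamma_i$ does not depend on $c$. For every Borel set $A$,
$$\mathbb P(\tilde s_i\in A,\ \text{click}\mid C_i=c)=\mathbb P(Y_i=1\mid C_i=c)\ \mathbb E\big[w_{\tilde\gamma_i}1_{\{\tilde s_i\in A\}}\mid Y_i=1\big].$$
Taking $A=\mathbb R$ gives the statement on click rates. Dividing by that case gives the statement on the scores of clicked items. $\square$
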